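\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\Team}{\mathsf{Team}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Solo}{\mathsf{Solo}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cavg}{c_{\mathrm{avg}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\CAOS}{\texttt{CAOS}}

\begin{document}

\title{Strategic Collaboration in Bandits Survives\\ One Change Point but Not Two}
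\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limits of information sharing as an incentive for $m$ persistent strategic agents in a Bayesian bandit. Barnea, Schlisselberg and Mansour gave a Nash equilibrium whose regret is at most $\regret_{\max}$, which charges an algorithm in every round for its worst-off agent. In stationary problems this yields the $\sqrt m$ speedup of an obedient team. They asked whether the bound is tight, whether information control has inherent limits, and whether it extends to richer settings.

We answer these questions for rewards that change at most $S$ times. For $S\ge2$ we construct a two-armed problem in which \emph{every} Nash equilibrium has regret $\Omega(\sqrt{ST})$, for any number of agents, even with verifiable data and a trusted mediator. The construction also applies to contextual bandits. With $K$ arms, the optimal equilibrium regret is $\tilde\Theta(\min\{T,\sqrt{ST(1+K/m)}\})$, and $\regret_{\max}$ attains it. The second change is essential. For a safe arm and a risky arm that changes once, $\regret_{\max}$ still gives no speedup, yet every prior has an equilibrium with regret $\tilde O(\sqrt{T/m}+1)$.
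\end{abstract}

\section{Introduction}

When $m$ agents face the same multi-armed bandit (MAB) and pool their observations, the worst-case regret of each drops by a factor of about $\sqrt m$. A self-interested agent, however, would like the others to do the exploring. Barnea, Schlisselberg and Mansour~\cite{BSM} showed that this conflict can be resolved without money. Their mechanism, \CAOS{}, cuts a deviating agent off from the group's data, and it recovers the $\sqrt m$ speedup in Nash equilibrium.

Their general guarantee is that each agent's regret is at most $\regret_{\max}$ of any chosen base algorithm. This benchmark follows whichever agent is worst off in each round, so it charges as much for one explorer as for $m$ of them. In a stationary problem little is lost: samples never expire, and the group can collect them $m$ at a time.

Monitoring is different. Suppose that a road is usually slow but occasionally clears. A team would send one driver down it at short intervals, at almost no cost per driver. Sending all $m$ drivers $m$ times less often is no substitute, because the news would come too late. Here $\regret_{\max}$ is far above the regret of a team. The gap might be an artifact of the benchmark, or it might be the true price of incentives. We show that both happen, and that the number of changes decides which.

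\textbf{Our Contributions.}
We keep the game of~\cite{BSM} and let the reward distributions change at most $S$ times in $T$ rounds. Some such extension is needed, since with $S=0$ and a fixed number of arms their worst-case rate is already optimal up to logarithms. Table~\ref{tab} summarizes the case of one safe and one risky arm.

\begin{itemize}[leftmargin=*]
\item \textbf{Lower Bound:} For $S\ge2$ there is a two-armed prior under which every agent has regret at least $\sqrt{ST}/28$ in every Nash equilibrium, while a team achieves $O(\sqrt{ST}/m+S)$ (Theorem~\ref{thm:lower}). No form of information control avoids this. The bound carries over to contextual bandits with a fixed reward function (Corollary~\ref{cor:context}).
\item \textbf{Tightness:} For $S\ge2$ and $K$ arms, the best equilibrium and the best $\regret_{\max}$ have the same worst-case rate up to a logarithm (Theorem~\ref{thm:tight}). Agents beyond the first $K$ do not improve this rate.
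\item \textbf{One Change:} If the risky arm changes at most once, $\regret_{\max}$ can be $\Omega(\sqrt T)$ for every algorithm. Nevertheless, every prior has an exact Nash equilibrium with regret $\tilde O(\sqrt{T/m}+1)$ (Theorem~\ref{thm:one}). The proof rests on a general principle: equilibria that can always save \emph{one unit} of a large regret can save almost all of it (Lemma~\ref{lem:unit}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Changes & Obedient team & Best Nash equilibrium & Best $\regret_{\max}$\\
\midrule
$S=0$~\cite{BSM} & $\sqrt{T/m}+1$ & $\sqrt{T/m}+1$ & $\sqrt{T/m}+1$\\
$S=1$ & $\sqrt{T/m}+1$ & $\sqrt{T/m}+1$ & $\sqrt T$\\
$2\le S\le T/2$ & $\sqrt{ST/m}+S$ & $\sqrt{ST}$ & $\sqrt{ST}$\\
\bottomrule
\end{tabular}
\caption{Regret per agent under the worst prior, for one safe and one risky arm, up to factors polylogarithmic in $T$. The team column is Lemma~\ref{lem:team}.}
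\label{tab}
\end{table}

\subsection{Related Work}

The closest work is~\cite{BSM}. We take from it the game, the benchmark $\regret_{\max}$, the recursive comparison with playing alone, and the rule that arms are shown before rewards. It gives an example of one base algorithm that \CAOS{} cannot sustain, and leaves open lower bounds that hold for all mechanisms.

Free-riding on experimentation goes back to Bolton and Harris~\cite{BH}. Heidhues, Rady and Strack~\cite{HRS} show, for a stationary arm with conclusive news and public payoffs, that experimentation stops at the single-agent threshold even with a mediator. This is the nearest precedent for our lower bound. In their model, private payoffs and cheap talk can restore efficiency, whereas in ours no information structure does. H\"orner, Klein and Rady~\cite{HKR} overcome free-riding in stationary bandit games by means of punishments. None of these works concerns worst-case regret rates.

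In incentivized exploration~\cite{KMP,MSS}, a principal hides exploration among recommendations that exploit. It is well understood there that the very first pull of an arm cannot be hidden. Our lower bound combines this observation with the classical unraveling of the finitely repeated prisoner's dilemma. Lemma~\ref{lem:unit} is in the spirit of Benoit and Krishna~\cite{BK}, where a bounded end-game surplus supports a long period of cooperation.

Changing rewards have been studied for obedient agents on a network~\cite{CM}, and for myopic agents who are paid to explore~\cite{CC}. Hiding one good interval is the standard way to prove a $\sqrt T$ lower bound for a single learner~\cite{HLL,GM}. Such instances are easy for a large team, and our point is that incentives make them hard again. Our upper bounds use inverse-gap weighting~\cite{AL,FR}, the information-theoretic analysis of~\cite{RV}, and intersection of confidence intervals~\cite{GN}.

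\section{Problem Formulation}

\paragraph{Bayesian Bandit with Changes.}
There are $m\ge2$ agents, $K\ge2$ arms and $T\ge2$ rounds. An instance specifies a distribution $\nu_t(a)$ on $[0,1]$, with mean $\mu_t(a)$, for every round $t$ and arm $a$. It has a \emph{change} at $t$ if $\nu_t\ne\nu_{t-1}$. The changes divide the horizon into \emph{segments}. The instance is drawn from a commonly known prior $Q$, and given the instance all pulls are independent. To avoid measurability issues, priors and reward distributions have finite support. We say that $Q$ has at most $S$ changes if every instance in its support does. With $\mu_t^*=\max_a\mu_t(a)$, the regret of agent $i$ is
\[
\regret_i=\E\sum_{t=1}^T\big(\mu_t^*-\mu_t(a_i^t)\big).
\]
A prior is \emph{safe--risky} if $K=2$ and one arm always pays exactly $1/2$. We then write $1/2+\theta_t$ for the mean of the risky arm. Pulling it with probability $x$ costs $\theta_t^+-x\theta_t$ in regret, where $z^\pm=\max\{\pm z,0\}$.

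\paragraph{Interaction Protocol.}
In each round the agents pull arms simultaneously, see their own rewards, and then exchange private messages. As in~\cite{BSM}, an agent can prove which arm she pulled and, separately, what it paid. She may also withhold either proof. Fresh shared randomness is available in each round, and there are no transfers.

\paragraph{Equilibria.}
Each agent maximizes her expected total reward, or equivalently minimizes her regret. We write $\Eq(Q)$ for the infimum of $\max_i\regret_i$ over all Nash equilibria.

\paragraph{Algorithms.}
A \emph{history} $h$ at round $t$ lists the earlier arms and rewards of all agents. An algorithm maps histories, possibly at random, to \emph{assignments} $\ba\in[K]^m$. We denote by $h'$ the random history obtained by playing $\ba$ at $h$. Let
\[
c(a\mid h)=\E[\mu_t^*-\mu_t(a)\mid h],\qquad
\cmax=\max_i c(a_i\mid h),\qquad
\cavg=\frac1m\sum_i c(a_i\mid h).
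\]
The benchmark $\regret_{\max}$ of~\cite{BSM} is the expected sum of $\cmax$ over the rounds. The smallest average regret and the smallest $\regret_{\max}$ achievable from $h$ onward satisfy
\[
\Team(h)=\min_{\ba}\{\cavg+\E\,\Team(h')\},\qquad
\Max(h)=\min_{\ba}\{\cmax+\E\,\Max(h')\}.
\]
Finally, $\Solo(h)$ is the smallest remaining regret of an agent who knows $h$ and from then on sees only her own rewards. All such value functions vanish at round $T+1$. We write $\Team(Q)$ and $\Max(Q)$ for the values at the empty history. Every strategy profile induces an algorithm, so $\Team(Q)\le\Eq(Q)$.

\section{The Lower Bound}

In this section we give the designer more power. She may add a \emph{mediator} that observes all past arms, rewards and messages, and commits to any randomized rule for sending private messages. The mediator has no other knowledge of the instance.

\subsection{The prior}

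Let $2\le S\le T/2$, $L=\lfloor S/2\rfloor$ and $\ell=\lfloor\sqrt{T/(4L)}\rfloor\ge1$. Divide the first $4L\ell^2$ rounds into $L$ \emph{blocks}, each consisting of $4\ell$ \emph{windows} of $\ell$ rounds. Independently in each block, with probability $1/2$ no window is \emph{good}, and otherwise one uniformly random window is good. The risky arm pays $1$ during good windows and $0$ at all other times. This safe--risky prior $Q_S$ has at most $2L\le S$ changes, and it does not depend on $m$.

\subsection{No equilibrium explores}

\begin{theorem}\label{thm:lower}
In every Nash equilibrium for $Q_S$, with or without a mediator, the risky arm is almost surely never pulled, and every agent $i$ has
\[
\regret_i\ge\frac{\sqrt{ST}}{28}.
\]
In contrast, $\Team(Q_S)\le\sqrt{ST}/m+S/8$.
\end{theorem}

\begin{proofsketch}
A designer can encourage a pull by promising information later, or by letting the agent suspect that the arm is already known to be good. Consider the \emph{last} window in which the risky arm may be pulled, and the \emph{first} round of that window in which this may happen. Since the window is the last, all that the agent can earn lies inside it. Since the round is the first, nobody yet knows whether the window is good. She therefore expects to gain at most $1/8$ and to lose at least $3/8$, and she refuses. The full proof is in Appendix~\ref{apx:lower}.
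\end{proofsketch}

The changes can be moved from the rewards into an observed context. This settles the extension to contextual bandits proposed in~\cite{BSM} in the negative, when the context sequence is allowed to be arbitrary.

\begin{corollary}\label{cor:context}
For $T\ge4$ there is a two-armed Bayesian contextual bandit, with a known context sequence common to all agents and a fixed reward function drawn from a class of size at most $2\sqrt T+1$, in which a team has regret $O(\sqrt T/m+1)$ and every Nash equilibrium has regret $\Omega(\sqrt T)$.
\end{corollary}

\begin{proof}
Take $Q_2$ and let the context be the index of the current window, with one extra context for the leftover rounds. Each of the $4\ell+1$ instances is then a fixed function of the context and the arm.
\end{proof}

\begin{remark}\label{rem:robust}
The deviation in the proof gains at least $1/4$ conditionally on being used. The theorem therefore persists if agents ignore any gain smaller than $1/4$, evaluated at the moment of decision. Deterministic rewards are also inessential. With Bernoulli means $3/4$ and $1/4$ in place of $1$ and $0$, the same proof gives half the bound.
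\end{remark}

\section{Regret Guarantees}

We now show that Theorem~\ref{thm:lower} has the right rate, and that it needs two changes. One mechanism gives both results.

\subsection{The mechanism}

We use the all-or-nothing variant of \CAOS{} with three modifications. The base algorithm is optimized inside the recursion, roles are reshuffled in every round, and an indifferent agent stays.

\begin{definition}\label{def:W}
Define $W$ backward from $W=0$ at round $T+1$. An assignment is \emph{enforceable} at $h$ if
\[
\cmax+\E\,W(h')\le\Solo(h).
\]
Let $W(h)$ be the minimum of $\cavg+\E\,W(h')$ over enforceable assignments, and fix a minimizer $\ba(h)$.
\end{definition}

\begin{algorithm}[h]
\caption{One round of an active agent with history $h$ (all agents start active)}
\label{alg}
\begin{algorithmic}[1]
\State Permute $\ba(h)$ by a fresh, shared, uniformly random permutation and play the assigned arm.
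\State Prove the arm to all other agents.
\State If every other agent proved that she played her assigned arm, prove the reward to all of them.
\State If any proof is missing, become inactive: play alone and stay silent forever.
\State Ignore all other messages.
\end{algorithmic}
\end{algorithm}

The next lemma is the analogue of the equilibrium and regret theorems of~\cite{BSM}. Its proof is in Appendix~\ref{apx:mech}.

\begin{lemma}\label{lem:mech}
For every prior, $W$ is well defined and $W(h)\le\Max(h)\le\Solo(h)$ at every history. Algorithm~\ref{alg} is a Nash equilibrium in which every agent has regret $W(\emptyset)$. In particular, $\Eq(Q)\le\Max(Q)$.
\end{lemma}

\subsection{Two or more changes}

\begin{theorem}\label{thm:tight}
Let $2\le S\le T/2$ and $\rho=\min\{T,\sqrt{ST(1+K/m)}\}$. Over all $K$-armed priors with at most $S$ changes,
\[
\Omega(\rho)\le\sup_Q\Eq(Q)\le\sup_Q\Max(Q)\le O(\rho\log(KT)).
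\]
\end{theorem}

\begin{proofsketch}
The lower bound is the larger of Theorem~\ref{thm:lower} and the statistical bound $\min\{T,\sqrt{SKT/m}\}$. For the upper bound we sample arms with probability inversely proportional to their posterior gaps, using one random threshold for all arms. Costly arms are then explored in the same rounds, and $\regret_{\max}$ pays only for the costliest. See Appendix~\ref{apx:tight}.
\end{proofsketch}

\subsection{One change}

\begin{theorem}\label{thm:one}
Every safe--risky prior $Q$ with at most one change satisfies
\[
\Eq(Q)=O\Big(\big(1+\sqrt{T/m}\big)\log^{3/2}T\Big).
\]
Yet some such prior has $\Max(Q)\ge\sqrt T/48$ for every $m$.
\end{theorem}

By the second claim, no base algorithm yields the first claim through the guarantee of~\cite{BSM}. We use the following lemma instead, which holds for every prior and any number of arms.

\begin{lemma}[One unit suffices]\label{lem:unit}
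Let $D\ge0$, and suppose that $W(h)\le\max\{\Solo(h)-1,\,D\}$ at every history. Then $W(h)\le\Team(h)+D$ at every history.
\end{lemma}

\begin{proof}
We use backward induction. If $\Solo(h)\le\Team(h)+D+1$, the hypothesis gives the claim. Otherwise, consider the assignment that attains $\Team(h)$. By induction it satisfies $\cavg+\E\,W(h')\le\Team(h)+D$. Since $\cmax\le\cavg+1$, it is enforceable, and so $W(h)\le\Team(h)+D$.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:one}]
We must save one unit whenever $\Solo(h)$ is large. Consider an optimal schedule for checking the risky arm. If the schedule pays at least $2$ for exploration, we save one unit by letting at most half of the agents do the checking.

Suppose instead that it pays less than $2$. We insert extra checks $1,2,4,\dots$ rounds before each scheduled one, which multiplies the cost of checking by $O(\log T)$. An improvement of the arm is permanent, so these checks halve the regret from noticing it late. This saves more than one unit unless the regret was already $\tilde O(1+\sqrt{T/m})$. The full proof is in Appendix~\ref{apx:one}.
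\end{proof}

\begin{remark}
The halving step is exactly what fails with two changes: a good interval can begin and end between consecutive checks. Under $Q_2$, an agent on her own never checks, so there is no cost to share, and no additional check pays for itself.
\end{remark}

\section{Discussion and Future Work}

Information can pay for exploration when it keeps its value. When it expires, a population of any size may learn no more than a single agent, and $\regret_{\max}$ describes the best worst-case rate of any equilibrium.

Several questions remain. First, Theorem~\ref{thm:one} is proved only for one safe and one risky arm, and we do not know whether it extends to several unknown arms. Second, like \CAOS{}, our mechanism solves a dynamic program over histories, and we make no claim of computational efficiency. Third, our lower bound concerns exact equilibria and the relaxation in Remark~\ref{rem:robust}. It does not cover equilibria that are approximate only ex ante, in which an agent may act against her interest on a rare event. Finally, Corollary~\ref{cor:context} uses contexts that arrive in a fixed order, and it does not address i.i.d.\ contexts.

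\appendix

\section{The Lower Bound}\label{apx:lower}

In this section we prove that no equilibrium explores under $Q_S$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number the windows in order of time, counting each leftover round as a window that is never good. Let $G_j$ indicate that window $j$ is good. A window in a block is good with probability $1/(8\ell)$. It can be good only if no earlier window of its block is, and that event has probability at least $1/2$. Since blocks are independent,
\begin{equation}\label{eq:hazard}
\Pr(G_j=1\mid G_1,\dots,G_{j-1})\le q:=\frac1{4\ell}.
\end{equation}

Fix a mediator and a Nash equilibrium $\pi$. Let $\omega$ collect all private and shared randomness, including the mediator's. Then $\omega$ is independent of $G=(G_j)_j$, and the play is a function of $(\omega,G)$.

Suppose that the risky arm is pulled with positive probability. Let $j$ be the last window in which this has positive probability, and let $t$ be the first round of window $j$ in which it has positive probability. Choose an agent $i$ such that the event $E=\{i\text{ pulls the risky arm at }t\}$ has positive probability. Note that $j$, $t$ and $i$ are not random.

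Let $E'$ be the event that $E$ occurs and nobody pulls the risky arm in window $j$ before round $t$. By the choice of $t$, the events $E$ and $E'$ differ by a null set. Until the risky arm is first pulled in window $j$ or later, no reward depends on $G_j,G_{j+1},\dots$. Hence $E'$ is determined by $(\omega,G_1,\dots,G_{j-1})$, and \eqref{eq:hazard} gives
\[
\Pr(G_j=1\mid E)\le q.
\]

Consider agent $i$'s total reward from round $t$ onward, in excess of $1/2$ per round. By the choice of $j$, she almost surely plays safe after window $j$. On $E$, her excess is therefore at most $\ell/2$ if $G_j=1$, and at most $-1/2$ if $G_j=0$. Its expectation given $E$ is at most
\[
\frac{q\ell}2-\frac{1-q}2\le\frac18-\frac38=-\frac14.
\]
Now let agent $i$ follow $\pi_i$, except that if $\pi_i$ calls for the risky arm at round $t$, she plays safe from then on. Outside $E$ the play is unchanged. On $E$ her excess is $0$, however the others react. The deviation gains at least $\Pr(E)/4>0$, a contradiction.

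Thus every agent always plays safe and loses $\ell/2$ in each good window. The expected number of good windows is $L/2$. Using $\lfloor z\rfloor\ge z/2$ for $z\ge1$, and $L\ge S/3$,
\[
\regret_i=\frac{L\ell}4\ge\frac{\sqrt{LT}}{16}\ge\frac{\sqrt{ST}}{28}.
\]

For the team, let one agent pull the risky arm in the first round of each of the $4L\ell$ windows in the blocks. If it pays $1$, all agents pull it for the rest of that window. Otherwise they play safe. A bad window costs $1/(2m)$ per agent and a good window costs at most $1/2$. Hence
\[
\Team(Q_S)\le\frac{2L\ell}m+\frac L4\le\frac{\sqrt{ST}}m+\frac S8.\qedhere
\]
\end{proof}

\section{The Mechanism and Equilibria}\label{apx:mech}

In this section we analyze Algorithm~\ref{alg}. Let $a^*$ be an optimal first arm for an agent playing alone from $h$. She is free to ignore additional data. Therefore every assignment that gives $a^*$ to at least one agent satisfies
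\begin{equation}\label{eq:more}
c(a^*\mid h)+\E\,\Solo(h')\le\Solo(h).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
We first prove $W\le\Max\le\Solo$ by backward induction. Assigning $a^*$ to everyone and applying \eqref{eq:more} gives $\Max(h)\le\Solo(h)$. The assignment that attains $\Max(h)$ satisfies
\[
\cavg+\E\,W(h')\le\cmax+\E\,W(h')\le\Max(h)\le\Solo(h).
\]
It is thus enforceable, so $W(h)$ is well defined and at most $\Max(h)$.

All value functions depend on $h$ only through the round and the posterior, so permuting an assignment does not affect them. If everyone complies, each agent's expected cost in a round is $\cavg$, and her regret is $W(\emptyset)$.

Now let agent $i$ use an arbitrary strategy while the others comply. Call a round \emph{regular} if, in all earlier rounds, she played her assigned arm and sent every required proof. In a regular round all agents know the history $h$. We show by backward induction that her expected remaining regret, before the permutation is drawn, is at least $W(h)$. Condition on the permutation, and let $a_i$ be her assigned arm.

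\textbf{Case 1: she plays another arm.} No other agent reveals a reward in this round, and all of them become inactive. The arms they show are determined by $h$ and the permutation. Her remaining regret is thus at least $\Solo(h)$, which is at least $c(a_i\mid h)+\E\,W(h')$ by enforceability.

\textbf{Case 2: she plays $a_i$.} She pays $c(a_i\mid h)$ in this round. We may reveal $h'$ to her before she communicates, since this only helps her. If she sends all proofs, the next round is regular and her later regret is at least $W(h')$.

If she withholds a proof from some agent $j$, then $j$ becomes inactive and shows no arm in the next round. Consequently no other agent reveals a reward from any later round. The only arms still shown are those of the next round, and they are determined by $h'$ and the shared randomness. Her later regret is then at least $\Solo(h')\ge W(h')$.

In both cases her remaining regret is at least $c(a_i\mid h)+\E\,W(h')$. Averaging over the permutation gives $\cavg+\E\,W(h')=W(h)$.
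\end{proof}

\section{Regret Bounds for Two or More Changes}\label{apx:tight}

In this section we prove Theorem~\ref{thm:tight}. Its middle inequality is Lemma~\ref{lem:mech}.

\begin{proof}[Proof of the lower bound]
Adding $K-2$ copies of the safe arm to $Q_S$ does not affect the proof of Theorem~\ref{thm:lower}. Hence $\sup_Q\Eq(Q)\ge\sqrt{ST}/28$.

The proof of \cite[Theorem 5.1]{ACFS} shows the following. For all $N\ge1$ and $K\ge2$, there is a finitely supported prior on stationary Bernoulli instances under which every learner making $N$ pulls has Bayesian regret $\Omega(\min\{N,\sqrt{KN}\})$. Take $N=m\lfloor T/S\rfloor$, and use independent draws from this prior in $S$ consecutive intervals of $\lfloor T/S\rfloor$ rounds, keeping the last draw until the end. One learner making $N$ pulls can simulate the whole team during an interval. For the resulting prior $Q$,
\[
\Eq(Q)\ge\Team(Q)\ge\frac Sm\cdot\Omega\big(\min\{N,\sqrt{KN}\}\big)=\Omega\big(\min\{T,\sqrt{SKT/m}\}\big).
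\]
The larger of the two bounds is $\Omega(\rho)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Partition the arms into $J=\lceil K/m\rceil\le1+K/m$ groups of size at most $m$, and let $\gamma=\sqrt{JS/T}$. If $\gamma>1$, then $\rho=T$ and the bound is trivial. Assume $\gamma\le1$.

At a history $h$ in round $t$, let $b_a=\E[\mu_t(a)\mid h]$ and $g_a=\max_{a'}b_{a'}-b_a$. Draw a uniformly random group, and independently a uniform $U\in[0,1]$. Each arm $a$ in the group with $U\le\gamma/(\gamma+g_a)$ is assigned to one agent. The remaining agents play an arm with $g_a=0$. Thus arm $a$ is pulled with probability at least $q_a=\gamma/(J(\gamma+g_a))$.

Let $r=\E[\mu_t^*\mid h]-\max_ab_a$, so that $c(a\mid h)=r+g_a$. Every pulled arm has $g_a\le\min\{1,\gamma/U\}$, and therefore
\begin{equation}\label{eq:cmax}
\E[\cmax\mid h]\le r+\gamma\big(1+\ln(1/\gamma)\big).
\end{equation}
Let $A_t$ be the optimal arm in round $t$, with ties broken by index. Put $p_a=\Pr(A_t=a\mid h)$ and, when $p_a>0$, $d_a=\E[\mu_t(a)\mid A_t=a,h]-b_a$. Since $d_a\le(\gamma+g_a)+d_a^2/(4(\gamma+g_a))$,
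\begin{equation}\label{eq:r}
r=\sum_ap_a(d_a-g_a)\le\gamma+\frac J{4\gamma}\sum_aq_ap_ad_a^2.
\end{equation}

Given $h$, the assignment is independent of the instance. Fix the assignment, and let $R$ be the vector of rewards in this round. By Pinsker's inequality, conditionally on $h$,
\[
I(A_t;R)=\sum_ap_a\,\mathrm{KL}\big(P_{R\mid A_t=a}\,\|\,P_R\big)\ge2\sum_{a\text{ pulled}}p_ad_a^2.
\]
Let $I_t$ be the mutual information, given $h$, between the observations of round $t$ and the whole sequence $(A_1,\dots,A_T)$. Averaging over the assignment gives $I_t\ge2\sum_aq_ap_ad_a^2$.

The sequence switches at most $S$ times, so it takes at most $(KT)^{S+1}$ values. The chain rule gives $\sum_t\E I_t\le(S+1)\ln(KT)$. Summing \eqref{eq:cmax} and \eqref{eq:r} over the rounds,
\[
\Max(Q)\le\gamma T\big(2+\ln(1/\gamma)\big)+\frac{J(S+1)\ln(KT)}{8\gamma}=O\big(\sqrt{JST}\log(KT)\big).
\]
Finally, $\sqrt{JST}\le\rho$ because $\gamma\le1$ and $J\le1+K/m$.
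\end{proof}

\section{Regret Bounds for One Change}\label{apx:one}

In this section we prove Theorem~\ref{thm:one}. Here and in Appendix~\ref{apx:aux}, priors are safe--risky and
\[
n=\min\{\lfloor m/2\rfloor,T\},\qquad\lambda=3\ln(2T),\qquad\Lambda=1+\sqrt{T/n}=O\big(1+\sqrt{T/m}\big).
\]
We use the estimator $\hat\theta_t$, its error $e_t$, the sample count $N_t$ and the probability $x_t$ defined in Appendix~\ref{apx:aux}.

\subsection{Sharing the cost of exploration}

\begin{definition}
A \emph{schedule} chooses $u_t\in\{0,1\}$ as a deterministic function of the history $h$ at round $t$. Let $b_t=\E[\theta_t\mid h]$. If $u_t=0$, all agents play safe. If $u_t=1$ and $b_t\ge0$, all agents pull the risky arm. If $u_t=1$ and $b_t<0$, only agents $1,\dots,n$ pull it.
\end{definition}

Since $1\le n\le m/2$, in all three cases
\begin{equation}\label{eq:schedule}
\cmax=\E[\theta_t^+-u_t\theta_t\mid h],\qquad\cavg\le\cmax-\tfrac12u_tb_t^-.
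\end{equation}
Define $F(h)=\min_{u_t}\{\cmax+\E\,F(h')\}$, and fix a schedule $\sigma$ that attains this minimum at every history. Running $\sigma$ from $h$ and summing over the remaining rounds, let
\[
X(h)=\E\sum_tu_tb_t^-,\qquad Y(h)=\E\sum_tu_t\theta_t^-,\qquad Z(h)=\E\sum_t(1-u_t)\theta_t^+.
\]
Thus $X$ is what $\sigma$ knowingly pays for exploration, $Y$ is its loss from pulling a bad arm, and $Z$ is its loss from missing a good one. By \eqref{eq:schedule}, $F=Y+Z$.

\begin{lemma}\label{lem:share}
At every history, $F(h)\le\Solo(h)$ and $W(h)\le F(h)-X(h)/2$.
\end{lemma}

\begin{proof}
We use backward induction. Choose $u_t=1$ exactly when $a^*$ is the risky arm. Then some agent plays $a^*$ and $\cmax=c(a^*\mid h)$, so \eqref{eq:more} gives $F(h)\le\Solo(h)$.

The assignment chosen by $\sigma$ is enforceable, since $\cmax+\E\,W(h')\le\cmax+\E\,F(h')=F(h)\le\Solo(h)$. By \eqref{eq:schedule},
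\[
W(h)\le\cmax-\tfrac12u_tb_t^-+\E\big[F(h')-\tfrac12X(h')\big]=F(h)-\tfrac12X(h).\qedhere
\]
\end{proof}

\subsection{Improving a schedule that rarely explores}

Assume now that the prior has at most one change. Fix a history $h$, renumber the remaining rounds as $1,\dots,T'$, and treat the posterior at $h$ as the prior. It still has at most one change.

\begin{lemma}\label{lem:Y}
$Y(h)\le X(h)+3+8\sqrt{\lambda T/n}$.
\end{lemma}

\begin{proof}
Run $\sigma$, and feed the rewards of agents $1,\dots,n$ to the estimator whenever $u_t=1$. Let $s_t=\mathbf 1\{\hat\theta_t<0\}$. Both $u_t$ and $s_t$ are determined by the history at round $t$, so
\[
X(h)\ge-\E\sum_tu_ts_tb_t=-\E\sum_tu_ts_t\theta_t.
\]
The quantity $\theta_t^-+s_t\theta_t$ equals $\theta_t^+$ if $\hat\theta_t<0$, and equals $\theta_t^-$ otherwise. In both cases it is at most $e_t$. Hence $Y(h)-X(h)\le\E\sum_tu_te_t$.

In each segment, the first round with $u_t=1$ has $e_t\le1$. On the event of Lemma~\ref{lem:est}, the $(k+1)$-st such round has $e_t\le2\sqrt{\lambda/(nk)}$. Each of the at most two segments therefore contributes at most $1+4\sqrt{\lambda T/n}$. The complement of that event contributes at most $1$.
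\end{proof}

\begin{lemma}[Halving]\label{lem:half}
$\Max(h)\le Z(h)/2+(2+\log_2T)\big(Y(h)+1\big)+O(\Lambda\log T)$.
\end{lemma}

\begin{proof}
We construct an algorithm in which all agents always play the same arm. Its $\regret_{\max}$ equals its regret, so it suffices to bound the latter.

The algorithm runs an internal copy of $\sigma$, whose choices we denote by $u_t$. When $u_t=1$, all agents pull the risky arm. The copy receives the rewards of the agents it asked to pull, and the safe reward for the others. When $u_t=0$, the copy receives safe rewards regardless of what is played. The copy and the instance thus have the same joint law as in a real run of $\sigma$.

Let $\nxt(t)=\min\{s\ge t:u_s=1\}$, or $T'+1$ if there is no such round. The copy is deterministic, and its observations are constant while $u_s=0$. The algorithm can therefore compute $\nxt(t)$ at the start of round $t$. Call round $t$ \emph{marked} if $t=1$ or
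\[
\nxt(t)-t\in\{0,1,2,4,8,\dots\}.
\]
The algorithm pulls the risky arm in every marked round. In an unmarked round it pulls with probability $x_t$, where $\gamma=\ln(2T)/\sqrt{nT}$. After every pull it feeds $n$ of the rewards to the estimator.

Call round $t$ \emph{blind} if $N_t=0$. Given the instance, whether a round is blind or marked is determined before it is played. We divide the regret into three parts.

\emph{Blind rounds.} Round $1$ costs at most $1/2$. Other blind rounds exist only if there is a change, say at round $\tau$ to the value $\theta'$. They run from $\tau$ through the first pull at or after $\tau$. If $\theta'\le0$, they cost at most $1/2$ in total.

If $\theta'>0$, let $d=\nxt(\tau)-\tau$. There is no second change, so the copy loses $d\theta'$ in rounds $\tau,\dots,\tau+d-1$, and this loss is counted in $Z(h)$. If $d=0$, then $\tau$ is marked and the algorithm loses nothing. Otherwise let $2^k\le d<2^{k+1}$. Round $\tau+d-2^k$ is marked, so the algorithm loses at most $(d-2^k)\theta'\le d\theta'/2$. In expectation, blind rounds cost at most $1+Z(h)/2$.

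\emph{Marked rounds that are not blind.} Such a round costs $\theta_t^-$. Each value of $\nxt(t)$ accounts for at most $2+\log_2T$ of these rounds. As $t$ ranges over a segment $P$, the value $\nxt(t)$ is either a round $s\in P$ with $u_s=1$, or one fixed value beyond $P$. Hence $P$ contains at most $(2+\log_2T)(1+\sum_{s\in P}u_s)$ of these rounds. Multiply by the value of $\theta_t^-\le1/2$ on $P$ and sum over the segments. The expected cost is at most $(2+\log_2T)(Y(h)+1)$.

\emph{Unmarked rounds that are not blind.} By Lemma~\ref{lem:igw}, such a round has conditional expected cost at most $2\gamma+x_t\lambda/(\gamma N_t)$, unless the bound of Lemma~\ref{lem:est} fails at $t$. Failures contribute at most $1$ in total. Since $x_t$ is the conditional probability of a pull, the expected sum of $x_t/N_t$ over these rounds equals the expected sum of $1/N_t$ over those with a pull. Within a segment, the pulls that are not blind occur at $N_t=n,2n,3n,\dots$. The total cost is therefore at most
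\[
1+2\gamma T+\frac{2\lambda(1+\ln T)}{\gamma n}=O(\Lambda\log T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}[Proof of the bound on $\Eq$]
Fix a history $h$. If $X(h)\ge2$, Lemma~\ref{lem:share} gives $W(h)\le\Solo(h)-1$.

If $X(h)<2$, we combine Lemmas~\ref{lem:mech}, \ref{lem:Y} and~\ref{lem:half} with $Z\le F\le\Solo$. This gives
\[
W(h)\le\Max(h)\le\tfrac12\Solo(h)+D_0,
\]
where $D_0=O(\Lambda\log^{3/2}T)$ does not depend on $h$. The right-hand side is at most $\Solo(h)-1$ when $\Solo(h)\ge2D_0+2$, and at most $2D_0+1$ otherwise.

Thus Lemma~\ref{lem:unit} applies with $D=2D_0+1$. By Lemmas~\ref{lem:mech} and~\ref{lem:team},
\[
\Eq(Q)\le W(\emptyset)\le\Team(Q)+2D_0+1=O(\Lambda\log^{3/2}T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the bound on $\Max$]
With probability $1/2$, let the risky arm always pay $0$. Otherwise draw $\tau$ uniformly from $[T]$, and let the arm pay $0$ before $\tau$ and $1$ from $\tau$ onward.

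The value $\Max(Q)$ is attained by a deterministic algorithm. Let $u_t$ indicate that some agent pulls the risky arm in round $t$, so that $\cmax\ge\E[\theta_t^+-u_t\theta_t\mid h]$. Let $P$ be the set of rounds with $u_t=1$ when the arm always pays $0$, and let $p=|P|$.

If the arm always pays $0$, the sum of $\theta_t^+-u_t\theta_t$ is $p/2$. Otherwise it is at least half the number of rounds from $\tau$ until the next round in $P$, or until the game ends. The rounds outside $P$ form at most $p+1$ intervals. By convexity, these delays sum over $\tau$ to at least $(T-p)^2/(2(p+1))$. Hence
\[
\Max(Q)\ge\frac p4+\frac{(T-p)^2}{8T(p+1)}.
\]
If $p\ge\sqrt T/2$, the first term is at least $\sqrt T/8$. Otherwise $T-p\ge T/2$ and $p+1\le3\sqrt T/2$, so the second term is at least $\sqrt T/48$.
\end{proof}

\section{Auxiliary Lemmas}\label{apx:aux}

This section contains the non-strategic tools. They are assembled from standard ideas~\cite{AL,FR,GN}.

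The estimator is fed at most $n$ rewards of the risky arm per round, selected before they are observed, and subtracts $1/2$ from each. Let $C_0=[-1/2,1/2]$, and let $C_k$ be the closed interval of radius $\sqrt{\lambda/k}$ around the mean of the last $k$ samples. At the start of round $t$, take the largest $k$ for which $C_0\cap\dots\cap C_k$ is defined and nonempty, and let $\hat\theta_t$ be the midpoint of this intersection.

Write $e_t=|\hat\theta_t-\theta_t|\le1$. Let $N_t$ be the number of samples fed before round $t$ during the segment that contains $t$, and let $\bar N_t=\max\{N_t,1\}$. For a parameter $\gamma>0$, put $x_t=\gamma/(\gamma+\hat\theta_t^-)$.

\begin{lemma}\label{lem:est}
Fix an instance with at most $T$ rounds. With probability at least $1-1/T$, we have $e_t\le2\sqrt{\lambda/\bar N_t}$ for all $t$.
\end{lemma}

\begin{proof}
For each segment, draw in advance an i.i.d.\ list with $n$ entries per round, and read the fed samples from it in order. The lists have at most $nT\le T^2$ entries in total, and so at most $T^4$ runs of consecutive entries. By Hoeffding's inequality, the mean of a run of length $k$ deviates from its expectation by more than $\sqrt{\lambda/k}$ with probability at most $2e^{-2\lambda}=2(2T)^{-6}$.

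With probability at least $1-1/T$, no run deviates this much. Then $\theta_t\in C_k$ for all $k\le N_t$. Hence both $\theta_t$ and $\hat\theta_t$ lie in $C_{N_t}$, whose length is at most $2\sqrt{\lambda/\bar N_t}$.
\end{proof}

\begin{lemma}\label{lem:igw}
$\theta_t^+-x_t\theta_t\le2\gamma+x_te_t^2/(4\gamma)$.
\end{lemma}

\begin{proof}
If $\theta_t\ge0$, the left-hand side equals $x_t\theta_t\hat\theta_t^-/\gamma$. It vanishes unless $\hat\theta_t<0$, in which case $e_t=\theta_t+\hat\theta_t^-$ and so $\theta_t\hat\theta_t^-\le e_t^2/4$.

If $\theta_t<0$, the left-hand side equals $x_t\theta_t^-\le x_t(\hat\theta_t^-+e_t)\le\gamma+x_te_t$. The claim follows from $e_t\le\gamma+e_t^2/(4\gamma)$.
\end{proof}

\begin{lemma}\label{lem:team}
Let $0\le S<T$ and $\beta=\sqrt{(S+1)T/m}+S+1$. Over safe--risky priors with at most $S$ changes,
\[
\Omega(\beta)\le\sup_Q\Team(Q)\le O(\beta\log T).
\]
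\end{lemma}

\begin{proof}
\emph{Upper bound.} Round $nx_t$ at random to an adjacent integer $k_t$ with mean $nx_t$. Let $k_t$ of the first $n$ agents pull the risky arm and feed the estimator. Each of the other $m-n$ agents pulls it with probability $x_t$. The conditional expected average regret of the round is $\theta_t^+-x_t\theta_t\le1$. When the bound of Lemma~\ref{lem:est} holds at $t$, Lemma~\ref{lem:igw} bounds this regret by
\[
2\gamma+\Big(1+\frac\lambda{\gamma n}\Big)\min\Big\{1,\frac{nx_t}{\bar N_t}\Big\}.
\]
The function $k\mapsto\min\{1,k/\bar N_t\}$ is linear between consecutive integers. The minimum above is therefore the conditional expectation of
\[
\min\Big\{1,\frac{k_t}{\bar N_t}\Big\}\le\min\Big\{1,\frac{2k_t}{N_t+1}\Big\}\le3\ln\frac{N_t+k_t+1}{N_t+1},
\]
where we used $\min\{1,2z\}\le3\ln(1+z)$ for $z\ge0$. These terms telescope to at most $3\ln(1+T^2)$ in each segment. Hence
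\[
\Team(Q)\le1+2\gamma T+3(S+1)\Big(1+\frac\lambda{\gamma n}\Big)\ln(1+T^2),
\]
which is $O(\beta\log T)$ for $\gamma=\ln(2T)\sqrt{(S+1)/(nT)}$.

\emph{Lower bound.} Take $S+1$ consecutive intervals of $w=\lfloor T/(S+1)\rfloor$ rounds. In each, let the risky arm be Bernoulli with mean $1/2\pm\varepsilon$, with independent uniform signs, keeping the last sign until the end. For $\varepsilon=1/2$, the first round of each interval costs $1/4$.

For $\varepsilon=1/(8\sqrt{mw})$, the laws of an interval's samples under the two signs have KL divergence at most $16\varepsilon^2mw=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Each agent then plays the wrong arm with probability at least $1/4$ in each round of the interval. The regret is at least $(S+1)w\varepsilon/4=\Omega(\sqrt{(S+1)T/m})$.
\end{proof}

\end{document}
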